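\documentclass[a4paper,11pt,DIV=11,oneside,headings=small,abstract=true]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\euler}{\mathrm{e}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\wt}{\widetilde}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\Deg}{Deg}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
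\newtheorem{example}[theorem]{Example}

\title{On null-controllability of the heat equation on universal covering trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the heat equation on the universal covering tree of a finite connected weighted graph, controlled on the preimage of a non-empty set of vertices. We prove that only finitely many energies can obstruct null-controllability, and we characterize them by means of induced subgraphs of the finite graph. In particular, if the finite graph is regular of degree at least three and not bipartite, then a single fibre controls the tree, whatever the weights. We also characterize the sets whose preimage is a control set for all weights, and discuss amenability and random lifts.
\\[1ex]
\textsf{\textbf{Mathematics Subject Classification (2020).}} 93B05, 93B07, 05C63, 47B36, 35K05
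\\[1ex]
\textsf{\textbf{Keywords.}} null-controllability, universal cover, weighted graph, periodic Jacobi operator, uncertainty principle, amenability
\end{abstract}

\tableofcontents

\section{Introduction}

Let $H$ be the Laplacian of a weighted graph $(X,b,m)$, let $D\subseteq X$, and consider the controlled heat equation
\[
 \dot f(t)=-Hf(t)+\1_Du(t),\qquad f(0)=f_0\in\ell_2(X,m).
\]
Under boundedness assumptions on the graph, M\"unch, Seifert, Stollmann and Tautenhahn \cite{MSST} proved that a relatively dense control set allows one to reduce the norm of the state by any given factor in sufficiently large time. They also showed that one cannot always reach zero. Their counterexamples, such as $2\Z\subseteq\Z$, come from a covering theorem: if a finite graph is not null-controllable from $D$, then no \emph{amenable} covering graph is null-controllable from the preimage of $D$.

This leaves out the largest covering graph, the universal covering tree $\wt X$, which is non-amenable as soon as $X$ has two independent cycles. We therefore ask:
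\begin{quote}
For which finite graphs $X$ and sets $D$ is the heat equation on $\wt X$ null-controllable from the preimage of $D$?
\end{quote}
We answer this for all finite connected weighted graphs and all non-empty $D$. The obstructions are certain subsets of $X\setminus D$, which we call \emph{traps}. The components of a trap share an energy, and at least as many of them are trees as the trap has boundary vertices. If all of them are trees, a polygon inequality has to hold at the boundary in addition. Theorem~\ref{thm:main} states that approximate eigenfunctions on $\wt X$ can vanish on the control set exactly at the energies of traps, and that there are finitely many such energies. Near every other energy an uncertainty principle holds. Our constants are not explicit.

The answer is quite different from the amenable case. The complete graph on $n\ge4$ vertices with standard weights needs $n-1$ controlled vertices, so each of its amenable covers needs $n-1$ controlled fibres. Its universal cover needs one. No proper subgroup of $\Z$ is a control set in $\Z$, whereas in a free group of finite rank at least two every subgroup of finite index containing a word of odd length is a control set in the Cayley tree. On the other hand, passing to the universal cover can also destroy null-controllability, and it can do so for an open set of weights.

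Let us describe related work. The uncertainty principle behind the positive results of \cite{MSST} is that of Lenz, Stollmann and Stolz \cite{LSS}; it concerns low energies, as does \cite{LS}. Approximate null-controllability on lattices is studied in \cite{BJW}, observability of Schr\"odinger equations on lattices and finite graphs in \cite{WZ}, and control of waves on a regular metric tree by finitely many sources in \cite{AS}. Closest to our theorem is the description of the point spectrum of periodic Jacobi operators on trees by Aomoto \cite{Aom} and by Banks, Garza-Vargas and Mukherjee \cite{BGM}; see \cite{ABS} for background. They show that square summable eigenfunctions correspond to induced forests whose components share an eigenvalue and are \emph{strictly} more numerous than the boundary vertices. This does not decide null-controllability, which also depends on the continuous spectrum, as $2\Z\subseteq\Z$ shows. Our main step reduces approximate eigenfunctions to true ones: if approximate eigenfunctions vanish on the fibre of a vertex $z$ and keep some mass on a neighbouring fibre, then deleting $z$ produces a square summable eigenfunction. Their theorem can then be applied to $X\setminus\{z\}$.

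Section~\ref{sec:setting} fixes the notation and records a Hautus test. Section~\ref{sec:results} contains the results: the characterization, the case of regular graphs, the dependence on the weights, and other coverings. All proofs are given in Section~\ref{sec:proofs}.

\section{Weighted graphs and covering trees}\label{sec:setting}

\paragraph{Graphs and Laplacians}
A \emph{weighted graph} $(X,b,m)$ consists of a countable set $X$, a function $m\colon X\to(0,\infty)$ and a symmetric function $b\colon X\times X\to[0,\infty)$ vanishing on the diagonal. Two vertices are \emph{neighbours} if $b(x,y)>0$. The weights are \emph{standard} if $m=1$ and $b$ takes values in $\{0,1\}$. We set
\[
 Hf(x):=\frac1{m(x)}\sum_{y\in X}b(x,y)\bigl(f(x)-f(y)\bigr),\qquad \Deg(x):=\frac1{m(x)}\sum_{y\in X}b(x,y).
\]
For all graphs below $\Deg$ is bounded, so $H$ is bounded, self-adjoint and non-negative on $\ell_2(X):=\ell_2(X,m)$. Its spectral projections are denoted by $P_I(H)$. For $S\subseteq X$ we regard $\ell_2(S)$ as a subspace of $\ell_2(X)$, write $\1_S$ for the orthogonal projection onto it, and put $H_S:=\1_SH|_{\ell_2(S)}$.

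We identify $S$ with the subgraph it induces. Let $\partial S$ be the set of vertices outside $S$ with a neighbour in $S$, and let
\[
 \tau(S):=\text{number of connected components of $S$ which are trees}.
\]
A single vertex counts as a tree. We call $S$ a \emph{forest} if all its components are trees.

\paragraph{Controllability}
Let $T>0$, $r\in[1,\infty]$ and $\alpha,K\ge0$. As in \cite{MSST}, the pair $(H,D)$ is \emph{$(\alpha,T,r,K)$-controllable} if every $f_0$ admits a control $u\in L_r((0,T);\ell_2(D))$ of norm at most $K\norm{f_0}$ such that $\norm{f(T)}\le\alpha\norm{f_0}$. We call $(H,D)$ \emph{null-controllable} if for all $T$ and $r$ it is $(0,T,r,K)$-controllable for some $K$.

\begin{definition}
The \emph{hidden spectrum} $\Sigma(H,D)$ is the set of all $\lambda\in\R$ for which there are unit vectors $f_n\in\ell_2(X\setminus D)$ with $(H-\lambda)f_n\to0$.
\end{definition}

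The next proposition is a form of the Hautus test for bounded generators, cf.\ \cite{Tak}. We include a proof of the version we need.

\begin{proposition}\label{prop:hautus}
Let $\Sigma:=\Sigma(H,D)$, $T>0$ and $r\in[1,\infty]$.
\begin{enumerate}[(a)]
\item The set $\Sigma$ is compact. For $\lambda\in\R\setminus\Sigma$ there are an open interval $I\ni\lambda$ and $c>0$ with $P_I(H)\1_DP_I(H)\ge cP_I(H)$.
\item If $\Sigma=\emptyset$, then $(H,D)$ is null-controllable.
\item If $\Sigma\ne\emptyset$, then $(H,D)$ is $(\alpha,T,r,K)$-controllable for some $K$ if $\alpha>\euler^{-T\min\Sigma}$, and for no $K$ if $\alpha<\euler^{-T\min\Sigma}$.
\end{enumerate}
\end{proposition}

\paragraph{Covering graphs}
A \emph{covering graph} of a finite connected weighted graph $X$ is a connected weighted graph $X'$ with a map $p\colon X'\to X$ which sends the neighbours of each $v$ bijectively onto those of $p(v)$ and preserves the weights of vertices and edges. We keep the letters $b$ and $m$ for its weights. It is \emph{amenable} if and only if its Laplacian $H'$ satisfies $\inf\sigma(H')=0$, see \cite[Section~2]{MSST}.

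The \emph{universal cover} $\wt X$ is the covering graph which is a tree. Its Laplacian is denoted by $\wt H$. Its group $\Gamma$ of deck transformations is free of finite rank and acts freely and transitively on each fibre. For $S\subseteq X$ and $x\in X$ we write
\[
 \wt S:=p^{-1}(S),\qquad \wt x:=p^{-1}(\{x\}),\qquad \wt H_S:=\1_{\wt S}\wt H|_{\ell_2(\wt S)}.
\]
If $C\subseteq X$ is connected, then each component of $\wt C$ is a universal cover of $C$. In particular, if $C$ is a tree, then $\wt H_C$ is a direct sum of copies of the finite matrix $H_C$.

\section{Main results}\label{sec:results}

From now on $(X,b,m)$ is a finite connected weighted graph and $D\subseteq X$ is non-empty.

\subsection{A characterization of null-controllability}

\begin{definition}
Let $\emptyset\ne S\subsetneq X$. A function $\phi\colon S\to\R$ is \emph{balanced} if
\begin{equation}\label{eq:balanced}
 b(z,x)^2\phi(x)^2\le\sum_{y\in S\setminus\{x\}}b(z,y)^2\phi(y)^2\qquad\text{for all }z\in\partial S,\ x\in S.
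\end{equation}
For $\lambda\in\R$ we call $S$ a \emph{$\lambda$-trap} if
\begin{enumerate}
\item[(T1)] $\lambda\in\sigma(\wt H_C)$ for every component $C$ of $S$,
\item[(T2)] $\tau(S)\ge\abs{\partial S}$,
\item[(T3)] in case $S$ is a forest, there is a balanced $\phi\ne0$ with $H_S\phi=\lambda\phi$.
\end{enumerate}
A \emph{trap} is a $\lambda$-trap for some $\lambda$.
\end{definition}

For a tree component, (T1) says that $\lambda$ is an eigenvalue of $H_C$. Every trap has such a component, since $\partial S\ne\emptyset$.

\begin{theorem}\label{thm:main}
We have
\[
 \Sigma(\wt H,\wt D)=\{\lambda\in\R:\ X\setminus D\text{ contains a $\lambda$-trap}\}.
\]
This set is contained in $\bigcup_{z\in X}\sigma(H_{X\setminus\{z\}})$, so it has at most $\abs X(\abs X-1)$ elements.
\end{theorem}

Proposition~\ref{prop:hautus} now gives the answer to our question.

\begin{corollary}\label{cor:main}
The pair $(\wt H,\wt D)$ is null-controllable if and only if $X\setminus D$ contains no trap. Otherwise, let $\lambda_*$ be the smallest energy of a trap in $X\setminus D$. Then for all $T>0$ and $r\in[1,\infty]$,
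\[
 \inf\{\alpha:\ (\wt H,\wt D)\text{ is $(\alpha,T,r,K)$-controllable for some }K\}=\euler^{-\lambda_*T}.
\]
In both cases, all but finitely many energies lie in an open interval $I$ such that $P_I(\wt H)\1_{\wt D}P_I(\wt H)\ge cP_I(\wt H)$ for some $c>0$.
\end{corollary}

\begin{example}
Let $X$ consist of a path $S=\{x_1,x_2,x_3\}$ and a vertex $z$ joined to all three of its vertices, with standard weights and $D=\{z\}$. The eigenvectors of $H_S$ are $(1,1,1)$, $(1,0,-1)$ and $(1,-2,1)$, with eigenvalues $1$, $2$ and $4$. The last two have sum zero, while the first two are balanced. The only other subset of $S$ satisfying (T2) is $\{x_1,x_3\}$, with energy $2$. Hence
\[
 \Sigma(H,D)=\{2,4\},\qquad\Sigma(\wt H,\wt D)=\{1,2\}.
\]
For $(1,1,1)$ the inequalities \eqref{eq:balanced} are strict, so $(\wt H,\wt D)$ fails to be null-controllable for all nearby weights. Now change $b(z,x_1)$ to $1+\epsilon$ with small $\epsilon>0$. An eigenfunction $\phi$ of $H$ with $\phi(z)=0$ would satisfy both $\sum_j\phi(x_j)=0$ and $\epsilon\phi(x_1)+\sum_j\phi(x_j)=0$. This gives $\phi(x_1)=0$ and then $\phi=0$. Thus for these weights, and all weights close to them, the finite graph is null-controllable and its universal cover is not.
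\end{example}

\begin{example}
Traps containing cycles cannot be omitted. Join a vertex $z$ to one vertex of a triangle $C$ and to a further vertex $x$, and let $D=\{z\}$. Then $C\cup\{x\}$ is a trap if and only if $\Deg(x)$ lies in the infinite set $\sigma(\wt H_C)$. Choose $m(x)$ such that this holds and $\Deg(x)$ is not an eigenvalue of $H_F$ for any forest $F\subseteq C$. Since $\{x\}$ violates (T3), no forest in $X\setminus D$ is a trap for this energy.
\end{example}

\subsection{Regular graphs}

\begin{theorem}\label{thm:regular}
Assume that every vertex of $X$ has exactly $d\ge3$ neighbours. The weights are arbitrary.
\begin{enumerate}[(a)]
\item If $X$ is not bipartite, or if it is bipartite and $D$ meets both colour classes, then $(\wt H,\wt D)$ is null-controllable.
\item Let $X$ be bipartite with colour classes $X_0\supseteq D$ and $X_1$. If $\Deg$ has a constant value $\lambda$ on $X_1$ and there is a non-zero balanced function on $X_1$, then $\Sigma(\wt H,\wt D)=\{\lambda\}$. Otherwise $(\wt H,\wt D)$ is null-controllable. For standard weights, $\Sigma(\wt H,\wt D)=\{d\}$.
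\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:subgroups}
Consider the Cayley tree of the free group on $k\ge2$ generators with standard weights. The heat equation is null-controllable from a subgroup $\Lambda$ if and only if $\Lambda$ has finite index and contains a word of odd length.
\end{corollary}

This fails for $k=1$. In a cycle with standard weights, the complement of any vertex is a trap by reflection symmetry, so no proper subgroup of $\Z$ is a control set.

\subsection{Dependence on the weights}

A non-empty set $S$ is a \emph{fort} if every vertex of $\partial S$ has at least two neighbours in $S$. The set $X\setminus D$ contains no fort precisely if $D$ is a zero forcing set \cite{BFH}, and in this case the finite graph is controllable for all weights \cite{BDHSY}. On the universal cover only the forts satisfying (T2) matter.

\begin{theorem}\label{thm:weights}
Fix the vertices and edges of $X$.
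\begin{enumerate}[(a)]
\item The pair $(\wt H,\wt D)$ is null-controllable for all weights $b,m$ on this graph if and only if $X\setminus D$ contains no fort $S$ with $\tau(S)\ge\abs{\partial S}$.
\item Assume that $X\setminus\{z\}$ is connected and contains a cycle for every $z\in X$. Then for every $b$ and almost every $m$, the pair $(\wt H,\wt x)$ is null-controllable for each $x\in X$.
\end{enumerate}
\end{theorem}

\subsection{Amenability and random lifts}

The counterexample $2\Z\subseteq\Z$ of \cite{MSST} covers the $4$-cycle, which is the complete bipartite graph $K_{2,2}$. The graphs $K_{2,n}$ show that amenability is the exact hypothesis for the covering theorem.

\begin{proposition}\label{prop:amenable}
Let $X=K_{2,n}$, $n\ge2$, with standard weights, and let $D$ be the class with $n$ vertices. For a covering graph $p\colon X'\to X$, the pair $(H',p^{-1}(D))$ is null-controllable if and only if $X'$ is not amenable.
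\end{proposition}

Every group with $n-1$ generators is the deck group of a normal covering of $K_{2,n}$, and a normal covering of a finite graph is amenable if and only if its deck group is. Together with \cite[Theorem~3.4]{MSST} this shows that a finitely generated group is amenable if and only if failure of null-controllability lifts along all normal coverings of finite graphs with this deck group.

Finally, traps also govern large finite covers. A \emph{random $N$-lift} of $X$ has vertex set $X\times\{1,\dots,N\}$. Every edge of $X$ is replaced by a uniformly random perfect matching between the two fibres, independently for different edges, and the weights and the control set are lifted. Fix $T>0$. The \emph{cost} of a system is the least $K$ for which it is $(0,T,2,K)$-controllable, and is $\infty$ if there is none. The next statement combines Corollary~\ref{cor:main} with the strong convergence theorem of Bordenave and Collins \cite{BC}.

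\begin{corollary}\label{cor:lifts}
As $N\to\infty$, the cost of a random $N$-lift converges in probability in $(0,\infty]$ to the maximum of the costs of $(H,D)$ and $(\wt H,\wt D)$. The limit is finite if and only if no eigenfunction of $H$ vanishes on $D$ and $X\setminus D$ contains no trap.
\end{corollary}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:hautus}}

We use the following duality, which is stated in this form in \cite[Theorem~4.2]{MSST}.

\begin{theorem}[\cite{TWX,EGST}]\label{thm:duality}
Let $1/r+1/r'=1$. Then $(H,D)$ is $(\alpha,T,r,K)$-controllable if and only if
\begin{equation}\label{eq:obs}
 \norm{\euler^{-TH}f}\le K\norm{\1_D\euler^{-(\cdot)H}f}_{L_{r'}((0,T);\ell_2(D))}+\alpha\norm f\qquad\text{for all }f\in\ell_2(X).
\end{equation}
\end{theorem}

\begin{proof}[Proof of Proposition~\ref{prop:hautus}]
The function $\mu(\lambda):=\inf_{\norm f=1}(\norm{(H-\lambda)f}+\norm{\1_Df})$ is continuous, and its zero set is $\Sigma\subseteq\sigma(H)$. If $\mu(\lambda)>0$ and $I$ is the open interval of radius $\mu(\lambda)/2$ around $\lambda$, then $\norm{\1_Df}\ge\mu(\lambda)\norm f/2$ on the range of $P_I(H)$. This proves (a).

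Suppose that, for a given $\alpha\ge0$, \eqref{eq:obs} fails for every $K$. Then there are unit vectors $f_n$ with $\norm{\euler^{-TH}f_n}>\alpha$ and $\int_0^T\norm{\1_D\euler^{-tH}f_n}\,\drm t\to0$. The integrands have Lipschitz constant at most $\norm H$, so they tend to zero for every $t\in[0,T]$. The functions $\chi\in C(\sigma(H))$ with $\1_D\chi(H)f_n\to0$ form a closed subspace. It contains $s\mapsto\euler^{-ts}$ for $t\in[0,T]$, hence all derivatives with respect to $t$, hence all polynomials. So it equals $C(\sigma(H))$. By (a) and a partition of unity, $\chi(H)f_n\to0$ whenever the support of $\chi$ does not meet $\Sigma$. If $\Sigma=\emptyset$, then $\chi=1$ gives a contradiction, which proves (b). Otherwise we obtain $\alpha\le\limsup_n\norm{\euler^{-TH}f_n}\le\euler^{-T\min\Sigma}$, which proves the first half of (c).

For the second half, let $\lambda=\min\Sigma$ and let $f_n$ be as in the definition of $\Sigma$. Then $\euler^{-tH}f_n-\euler^{-t\lambda}f_n\to0$ uniformly on $[0,T]$, so \eqref{eq:obs} implies $\euler^{-T\lambda}\le\alpha$.
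\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $\lambda\in\R$. We say that $S\subseteq X$ \emph{carries} $\lambda$ if there are unit vectors $f_n\in\ell_2(\wt S)$ with $(\wt H-\lambda)f_n\to0$. Thus $\lambda\in\Sigma(\wt H,\wt D)$ if and only if some subset of $X\setminus D$ carries $\lambda$. A \emph{$\lambda$-forest} is a non-empty forest $F\subsetneq X$ such that $\lambda\in\sigma(H_C)$ for each of its components $C$.

The first lemma is the passage from approximate to true eigenfunctions.

\begin{lemma}\label{lem:forcing}
Let $S\subseteq X$ and $z\in\partial S$. Assume that the operator
\[
 A:=\1_{\wt X\setminus\wt z}(\wt H-\lambda)|_{\ell_2(\wt S)}
\]
is injective. If $f_n\in\ell_2(\wt S)$ are unit vectors with $(\wt H-\lambda)f_n\to0$, then $\1_{\wt x}f_n\to0$ for every neighbour $x$ of $z$.
\end{lemma}

\begin{proof}
Let $P_\epsilon:=P_{[0,\epsilon]}(A^*A)$. Since $A$ is injective, $P_\epsilon\to0$ strongly as $\epsilon\to0$. Let $\delta_v$ be the normalized indicator function of a vertex $v$. As $P_\epsilon$ commutes with $\Gamma$ and $\wt S$ consists of finitely many orbits,
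\[
 \eta(\epsilon):=\sup_{v\in\wt S}\norm{P_\epsilon\delta_v}\to0\qquad(\epsilon\to0).
\]
The operator $A$ is a direct sum over the components $Y$ of $\wt X\setminus\wt z$, and so is $P_\epsilon$. For $v\in Y\cap\wt S$ and $f\in\ell_2(\wt S)$ this gives
\begin{equation}\label{eq:top}
 \abs{\langle P_\epsilon f,\delta_v\rangle}=\abs{\langle\1_Yf,P_\epsilon\delta_v\rangle}\le\eta(\epsilon)\norm{\1_Yf}.
\end{equation}

Root the tree $\wt X$ at a vertex of $\wt z$, and let $U$ be the set of all children of vertices of $\wt z$. Each component $Y$ contains exactly one vertex of $U$, namely its vertex closest to the root. Squaring \eqref{eq:top} and summing over $v\in U\cap\wt S$, we get $\norm{\1_UP_\epsilon f}\le\eta(\epsilon)\norm f$. Therefore
\[
 \norm{\1_Uf_n}\le\eta(\epsilon)+\norm{(1-P_\epsilon)f_n}\le\eta(\epsilon)+\epsilon^{-1/2}\norm{Af_n}.
\]
Letting first $n\to\infty$ and then $\epsilon\to0$ shows $\1_Uf_n\to0$.

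Let $w\in\wt z$ be different from the root, with parent $w^-$. Since $f_n(w)=0$,
\[
 b(w,w^-)f_n(w^-)=-m(w)\bigl((\wt H-\lambda)f_n\bigr)(w)-\sum_{v\text{ child of }w}b(w,v)f_n(v).
\]
The weights take finitely many values and the number of children is bounded, so $\sum_w\abs{f_n(w^-)}^2\to0$. Every vertex of $\wt x$ is a child or the parent of a vertex of $\wt z$, and the claim follows.
\end{proof}

If $A$ is not injective, we use the following result. A \emph{Jacobi operator} on a finite graph is a self-adjoint matrix whose off-diagonal entries are non-zero exactly on the edges. Conjugation by $\sqrt m$ brings the operators $H_S$, with any real potential added, into this form.

\begin{theorem}[{\cite{Aom}, \cite[Theorem~3.1]{BGM}}]\label{thm:aomoto}
Let $J$ be a Jacobi operator on a finite connected graph $G$, and let $\lambda$ be an eigenvalue of its lift to the $\ell_2$-space of the universal cover. Let $F$ be the set of vertices of $G$ on whose fibre some eigenfunction for $\lambda$ does not vanish identically. Then $F$ is a forest, $\lambda$ is an eigenvalue of the restriction of $J$ to each component of $F$, and $F$ has more components than boundary vertices in $G$.
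\end{theorem}

This includes the elementary case that $G$ is a tree. There the count holds because each boundary vertex is adjacent to at least two components of $F$.

\begin{lemma}\label{lem:forest}
If the operator $A$ in Lemma~\ref{lem:forcing} is not injective, then there is a $\lambda$-forest $F\subseteq S$ with $\tau(F)>\abs{\partial F\setminus\{z\}}$.
\end{lemma}

\begin{proof}
There is a non-zero $g\in\ker A$ supported in a single component $Y$ of $\wt X\setminus\wt z$. The tree $Y$ is the universal cover of a component $G$ of $X\setminus\{z\}$. Let $J_s:=H_G+s\1_{G\setminus S}$ for $s\in\R$, and let $V_s\subseteq\ell_2(Y)$ be the eigenspace for $\lambda$ of its lift. Then $g\in V_s$ for every $s$.

Put $Q:=\1_{Y\setminus\wt S}$. For $f\in V_s$ and $f'\in V_{s'}$, self-adjointness gives $(s-s')\langle Qf,Qf'\rangle=0$. So the spaces $QV_s$ are pairwise orthogonal. Since $\ell_2(Y)$ is separable, $QV_s=\{0\}$ for some $s$. Apply Theorem~\ref{thm:aomoto} to this $J_s$. The resulting forest $F$ lies in $S$, where the added potential vanishes, and its boundary in $G$ is $\partial F\setminus\{z\}$.
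\end{proof}

Next we examine when a $\lambda$-forest $F$ carries $\lambda$. Let $C_1,\dots,C_k$ be its components, and choose real eigenfunctions $\phi_i$ of $H_{C_i}$ for $\lambda$. Let $\cY$ be the set of components of $\wt F$. Each $Y\in\cY$ is a copy of some $C_i$, and we let $\phi_Y$ be the copy of $\phi_i$ on $Y$, extended by zero. For $c\in\ell_2(\cY)$ and $w\in\partial\wt F$ set
\[
 Ec:=\sum_{Y\in\cY}c(Y)\phi_Y,\qquad \beta(w,Y):=\sum_{v\in Y}b(w,v)\phi_Y(v),\qquad Bc(w):=\sum_{Y\in\cY}\beta(w,Y)c(Y).
\]
Here $\cY$ carries the counting measure. The norms $\norm{Ec}$ and $\norm c$ are equivalent, $B\colon\ell_2(\cY)\to\ell_2(\partial\wt F)$ is bounded, and
\begin{equation}\label{eq:B}
 (\wt H-\lambda)Ec=-m^{-1}Bc.
\end{equation}

\begin{lemma}\label{lem:dimension}
Let $F$ be a $\lambda$-forest.
\begin{enumerate}[(a)]
\item If $B$ is surjective, then $\tau(F)\ge\abs{\partial F}$.
\item If $\tau(F)\ge\abs{\partial F}$ and $F$ does not carry $\lambda$, then $\tau(F)=\abs{\partial F}$ and $B$ is invertible. Moreover, there is a bounded operator $R\colon\ell_2(\wt X)\to\ell_2(\wt F)$ with $(\wt H-\lambda)R=\1_{\partial\wt F}$.
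\end{enumerate}
\end{lemma}

\begin{proof}
The group $\Gamma$ acts freely on $\cY$ and on $\partial\wt F$, with $\tau(F)$ and $\abs{\partial F}$ orbits, and $B$ is equivariant. The von Neumann dimension is additive and vanishes only on the zero space, see \cite[Theorem~1.12]{Lue}. In particular,
\[
 \dim_\Gamma\ker B-\dim_\Gamma\ker B^*=\tau(F)-\abs{\partial F}.
\]
This gives (a). In (b), the operator $B$ is bounded below by \eqref{eq:B}. Hence both sides above vanish and $\ker B^*=\{0\}$, so $B$ is invertible. Take $R:=-EB^{-1}m\1_{\partial\wt F}$.
\end{proof}

For $\xi\in[0,\infty)^k$ let $\phi_\xi:=\sum_i\sqrt{\xi_i}\,\phi_i$. The following auxiliary lemma accounts for (T3). It is modelled on the Camion--Hoffman theorem \cite{CH}, which relates polygon inequalities to diagonal dominance; on a tree the squares of the entries replace their moduli. For a single component and a single boundary vertex it is a statement about sums of free Haar unitaries, cf.\ \cite{HL}.

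\begin{lemma}\label{lem:balance}
Let $F$ be a $\lambda$-forest.
\begin{enumerate}[(a)]
\item If $B$ is not bounded below, then $\phi_\xi$ is balanced for some $\xi\ne0$.
\item If $\tau(F)=\abs{\partial F}$ and $B$ is invertible, then $\phi_\xi$ is not balanced for any $\xi\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cE$ be the set of pairs $e=(z,x)$ with $z\in\partial F$, $x\in C_i$ for some $i$, and $\omega_e:=b(z,x)^2\phi_i(x)^2>0$. We write $z(e):=z$ and $i(e):=i$. Then $\phi_\xi$ is balanced if and only if
\begin{equation}\label{eq:xi}
 \omega_e\xi_{i(e)}\le\sum_{e'\ne e,\ z(e')=z(e)}\omega_{e'}\xi_{i(e')}\qquad\text{for all }e\in\cE.
\end{equation}
Let $\cG$ be the bipartite graph on $\cY\cup\partial\wt F$ in which $w$ and $Y$ are adjacent if $\beta(w,Y)\ne0$. Since $\wt X$ is a tree, $\cG$ is a forest and each $w$ has at most one neighbour in each $Y$. Hence the edges of $\cG$ at a vertex $w\in\wt z$ correspond bijectively to the $e\in\cE$ with $z(e)=z$, and those at a copy $Y$ of $C_i$ to the $e$ with $i(e)=i$. On an edge corresponding to $e$ we have $\beta(w,Y)^2=\omega_e$.

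(a) Assume that \eqref{eq:xi} has no solution $\xi\ne0$. Then every $i$ occurs as some $i(e)$, since otherwise the $i$-th unit vector is a solution. Define a continuous map $\Phi$ on $[0,\infty)^k$ by
\[
 \Phi_i(\xi):=\min_{e:\,i(e)=i}\ \frac1{\omega_e}\sum_{e'\ne e,\ z(e')=z(e)}\omega_{e'}\xi_{i(e')}.
\]
Then \eqref{eq:xi} reads $\xi\le\Phi(\xi)$. Let $\epsilon>0$. Brouwer's theorem, applied to the normalization of $\Phi+(\epsilon,\dots,\epsilon)$ on the standard simplex, gives a point $\xi^\epsilon$ of the simplex with positive entries and a number $\rho_\epsilon>0$ such that
\[
 \Phi(\xi^\epsilon)+(\epsilon,\dots,\epsilon)=\rho_\epsilon\xi^\epsilon.
\]
If $\rho_\epsilon\ge1$ for all $\epsilon$, then an accumulation point of $\xi^\epsilon$ as $\epsilon\to0$ solves \eqref{eq:xi}. So there are $\rho\in(0,1)$ and $\xi$ with positive entries such that $\Phi(\xi)\le\rho\xi$. Rescaling the $\phi_i$ does not affect whether $B$ is bounded below, so we may assume $\xi=(1,\dots,1)$. For each $i$ we then find $e_i$ with $i(e_i)=i$ and
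\begin{equation}\label{eq:dominant}
 \sum_{e'\ne e_i,\ z(e')=z(e_i)}\omega_{e'}\le\rho\,\omega_{e_i}.
\end{equation}

Mark the edges of $\cG$ corresponding to $e_1,\dots,e_k$. Each $Y$ lies on exactly one marked edge $\{w_Y,Y\}$, and by \eqref{eq:dominant} no $w$ lies on two. Define an operator $M$ on $\ell_2(\cY)$ by the matrix
\[
 M(Y,Y'):=-\frac{\beta(w_Y,Y')}{\beta(w_Y,Y)}\quad(Y'\ne Y),\qquad M(Y,Y):=0.
\]
Then $((1-M)c)(Y)=Bc(w_Y)/\beta(w_Y,Y)$, so it suffices to show that $1-M$ is invertible.

The entry $M^n(Y,Y')$ is a sum over walks of length $2n$ in $\cG$ from $Y$ to $Y'$ whose edges are alternately marked and unmarked. Such walks do not backtrack, so in the forest $\cG$ there is at most one. With \eqref{eq:dominant} this yields $\sum_{Y'}M^n(Y,Y')^2\le\rho^n$. Identify $\ell_2(\cY)$ with $\ell_2(\Gamma)^k$. Then $M^n$ is a $k\times k$ matrix of convolution operators. Their kernels have $\ell_2$-norm at most $\rho^{n/2}$ and are supported on words of length at most $Ln$, with $L$ independent of $n$. By Haagerup's inequality \cite[Lemma~1.4]{Haa}, convolution on a free group with a kernel $a$ supported on words of length exactly $j$ has norm at most $(j+1)\norm a_2$. Thus
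\[
 \norm{M^n}\le k(Ln+1)^2\rho^{n/2},
\]
and the spectral radius of $M$ is less than one.

(b) For $w\in\partial\wt F$ let $1_w$ be the indicator function of $\{w\}$ and $c_w:=B^{-1}1_w$. Let $c'\ne0$ be the restriction of $c_w$ to a component of $\cG\setminus\{w\}$. Then $Bc'$ vanishes off $w$, so $c'$ is a multiple of $c_w$, and hence $c'=c_w$. Since $Bc_w(w)=1$ and $\cG$ is a forest, this component contains exactly one neighbour $Y_w$ of $w$, and $c_w(Y_w)=1/\beta(w,Y_w)$.

Let $w'\ne w$ be a neighbour of $Y_w$, and let $c''$ be the restriction of $c_w$ to the component of $\cG\setminus\{Y_w\}$ containing $w'$. Then $Bc''=-\beta(w',Y_w)c_w(Y_w)1_{w'}$, that is,
\begin{equation}\label{eq:branch}
 c''=-\frac{\beta(w',Y_w)}{\beta(w,Y_w)}\,c_{w'}.
\end{equation}
The support of $c_w$ lies in the disjoint union of $\{Y_w\}$ and these components, so
\begin{equation}\label{eq:recursion}
 \beta(w,Y_w)^2\norm{c_w}^2=1+\sum_{w'\ne w}\beta(w',Y_w)^2\norm{c_{w'}}^2.
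\end{equation}
By \eqref{eq:branch} we also have $c_{w'}(Y_w)=0$, so $Y_{w'}\ne Y_w$. Thus $w\mapsto Y_w$ is injective. It is an equivariant map between free $\Gamma$-sets with the same finite number of orbits, so it is bijective. The edges $\{w,Y_w\}$ therefore correspond to a set $\cE_0\subseteq\cE$ on which both $e\mapsto z(e)$ and $e\mapsto i(e)$ are bijections, onto $\partial F$ and $\{1,\dots,k\}$ respectively.

The number $h(z):=\norm{c_w}^2>0$ does not depend on $w\in\wt z$, and \eqref{eq:recursion} becomes
\[
 \omega_eh(z(e))=1+\sum_{e'\notin\cE_0,\ i(e')=i(e)}\omega_{e'}h(z(e'))\qquad(e\in\cE_0).
\]
Multiply by $\xi_{i(e)}$, sum over $e\in\cE_0$, and group the terms by their boundary vertex. This gives
\[
 \sum_{e\in\cE_0}h(z(e))\Bigl(\omega_e\xi_{i(e)}-\sum_{e'\ne e,\ z(e')=z(e)}\omega_{e'}\xi_{i(e')}\Bigr)=\sum_{i=1}^k\xi_i.
\]
If \eqref{eq:xi} holds, the left-hand side is non-positive, so $\xi=0$.
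\end{proof}

The two inclusions in Theorem~\ref{thm:main} are the content of the next two propositions.

\begin{proposition}\label{prop:sufficient}
Every $\lambda$-trap $S$ carries $\lambda$.
\end{proposition}

\begin{proof}
Let $F$ be the union of the tree components of $S$. By (T1) and (T2) it is a $\lambda$-forest with $\partial F\subseteq\partial S$ and $\tau(F)\ge\abs{\partial S}$. If $F$ carries $\lambda$, so does $S$. Assume that it does not. By Lemma~\ref{lem:dimension}(b), $\tau(F)=\abs{\partial F}$, hence $\partial F=\partial S$, and $B$ is invertible for every choice of the $\phi_i$.

Suppose that $S=F$, and let $\phi$ be as in (T3). Choose $\phi_i=\phi|_{C_i}$ whenever this restriction is non-zero. Then $\phi=\phi_\xi$ for some non-zero $\xi\in\{0,1\}^k$, contradicting Lemma~\ref{lem:balance}(b).

So $S$ has a component $C$ disjoint from $F$. By (T1) there are unit vectors $g_n\in\ell_2(\wt C)$ with $(\wt H_C-\lambda)g_n\to0$. With $R$ from Lemma~\ref{lem:dimension}(b) put $f_n:=g_n-R\wt Hg_n\in\ell_2(\wt S)$. The two terms have disjoint supports, so $\norm{f_n}\ge1$. Since $\partial C\subseteq\partial S=\partial F$,
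\[
 (\wt H-\lambda)f_n=(\wt H-\lambda)g_n-\1_{\partial\wt F}\wt Hg_n=(\wt H_C-\lambda)g_n\to0.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:necessary}
Let $S\subsetneq X$ carry $\lambda$, and assume that no proper subset of $S$ does. Then $S$ is a $\lambda$-trap and a fort.
\end{proposition}

\begin{proof}
Let $f_n\in\ell_2(\wt S)$ be unit vectors with $(\wt H-\lambda)f_n\to0$. By minimality,
\begin{equation}\label{eq:minimal}
 \1_{\wt x}f_n\not\to0\qquad\text{for every }x\in S.
\end{equation}
If some $z\in\partial S$ had only one neighbour $x$ in $S$, then $\1_{\wt z}(\wt H-\lambda)f_n\to0$ would give $\1_{\wt x}f_n\to0$. So $S$ is a fort. For a component $C$ of $S$ we have $(\wt H_C-\lambda)\1_{\wt C}f_n=\1_{\wt C}(\wt H-\lambda)f_n\to0$, and (T1) follows from \eqref{eq:minimal}.

We prove (T2). By \eqref{eq:minimal} and Lemmas~\ref{lem:forcing} and~\ref{lem:forest}, for each $z\in\partial S$ there is a $\lambda$-forest $F_z\subseteq S$ with
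\begin{equation}\label{eq:Fz}
 \tau(F_z)>\abs{\partial F_z\setminus\{z\}}.
\end{equation}
In particular $\tau(F_z)\ge\abs{\partial F_z}$, so (T2) holds if $F_z=S$ for some $z$.

Otherwise no $F_z$ carries $\lambda$, and Lemma~\ref{lem:dimension}(b) applies to each of them. It gives $\tau(F_z)=\abs{\partial F_z}$, so $z\in\partial F_z$ by \eqref{eq:Fz}. It also gives an operator $R_z$, and taking adjoints we get
\[
 \1_{\partial\wt F_z}f_n=R_z^*(\wt H-\lambda)f_n\to0.
\]
By \eqref{eq:minimal}, $\partial F_z$ does not meet $S$. Hence the components of $F_z$ are components of $S$, and $F:=\bigcup_{z\in\partial S}F_z$ is a $\lambda$-forest with $\partial F=\partial S$. Choose one eigenfunction on each component of $F$ and use it for all $F_z$. The range of the operator $B$ of $F$ then contains the range of that of $F_z$, which is $\ell_2(\partial\wt F_z)\supseteq\ell_2(\wt z)$. So $B$ is surjective, and Lemma~\ref{lem:dimension}(a) yields $\tau(S)\ge\tau(F)\ge\abs{\partial S}$.

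For (T3), let $S$ be a forest with components $C_i$. The spectrum of $\wt H_S$ is finite, so the distance from $f_n$ to $\ker(\wt H_S-\lambda)$ tends to zero. By \eqref{eq:minimal}, the eigenfunctions of $H_{C_i}$ for $\lambda$ have no common zero. Hence there is a real one, $\phi_i$, without zeros. Let $\psi$ be any other, and let $\{x,y\}$ be an edge of $C_i$. Summing the identity $m(\phi_iH_{C_i}\psi-\psi H_{C_i}\phi_i)=0$ over the vertices on one side of this edge gives $\psi(x)\phi_i(y)=\psi(y)\phi_i(x)$. So $\psi$ is a multiple of $\phi_i$, and $\ker(\wt H_S-\lambda)$ is the range of $E$. Thus $f_n-Ec_n\to0$ for suitable $c_n$, and by \eqref{eq:B} the operator $B$ of $S$ is not bounded below. Lemma~\ref{lem:balance}(a) gives (T3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $X\setminus D$ contains a $\lambda$-trap, then $\lambda\in\Sigma(\wt H,\wt D)$ by Proposition~\ref{prop:sufficient}. Conversely, if $X\setminus D$ carries $\lambda$, choose a minimal subset which does. It differs from $X$ because $D\ne\emptyset$, so it is a $\lambda$-trap by Proposition~\ref{prop:necessary}.

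Finally, let $S$ be a $\lambda$-trap and $z\in\partial S$. Take one eigenfunction for $\lambda$ on each tree component of $S$. They span a space of dimension $\tau(S)\ge\abs{\partial S}$, which $H-\lambda$ maps into $\ell_2(\partial S)$. So it contains some $\phi\ne0$ such that $(H-\lambda)\phi$ vanishes off $z$. This means $\lambda\in\sigma(H_{X\setminus\{z\}})$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:regular}, Corollary~\ref{cor:subgroups} and Theorem~\ref{thm:weights}}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
We examine the case of equality in the edge count which excludes point spectrum on regular trees, cf.\ \cite{Aom}. Let $S$ be a trap, $F$ the union of its tree components, and $k:=\tau(S)\ge1$. Exactly $d\abs F-2(\abs F-k)$ edges leave $F$, and they all end in $\partial S$. Hence
\[
 dk\le(d-2)\abs F+2k\le d\abs{\partial S}\le dk.
\]
As $d\ge3$, the components of $F$ are single vertices, and every edge at a vertex of $\partial S$ leads to $F$. Since $X$ is connected, it is bipartite with colour classes $S=F$ and $\partial S$. Corollary~\ref{cor:main} now gives (a).

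In (b), the only possible trap in $X\setminus D$ is $X_1$. It satisfies (T2) because $\abs{X_1}=\abs{X_0}$. The operator $H_{X_1}$ is multiplication by $\Deg$, so (T1) and (T3) are the two stated conditions. For standard weights $\Deg=d$, and constant functions are balanced.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subgroups}]
Null-controllability requires a relatively dense control set by \cite[Theorem~3.6]{MSST}, so finite index is necessary. Let $\Lambda$ have finite index. Since free groups are residually finite, $\Lambda$ contains a normal subgroup of finite index of the free group which has no non-trivial word of length at most two. Intersecting with the subgroup of words of even length, we may assume that it has no word of odd length. The quotient of the Cayley tree by this subgroup is a finite bipartite $2k$-regular graph without loops or multiple edges, and $\Lambda$ is the preimage of a set $D$. This set meets both colour classes if and only if $\Lambda$ contains a word of odd length. Apply Theorem~\ref{thm:regular}.
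\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
(a) If $(\wt H,\wt D)$ is not null-controllable for some weights, then Proposition~\ref{prop:necessary} gives a fort in $X\setminus D$ satisfying (T2).

Conversely, let $S$ be such a fort. We construct weights for which it is a $1$-trap. Let $b=1$ on all edges and $m=1$ off $S$, and let $L$ be the Laplacian with standard weights, so that $H=m^{-1}L$. If $S$ is not a forest, put $m:=\norm{\wt L_C}$ on each component $C$ of $S$. Then $1\in\sigma(\wt H_C)$, as required.

If $S$ is a forest, let $S^\circ$ be the set of its vertices without neighbours in $\partial S$. Since $X$ is connected and $S^\circ\ne X$, there is a real function $u$ supported in $S^\circ$ with $Lu=1$ on $S^\circ$. Let $\phi:=1+\epsilon u$ on $S$ and $\phi:=0$ elsewhere. Then $L\phi=\epsilon$ on $S^\circ$ and $L\phi\ge1-O(\epsilon)$ on $S\setminus S^\circ$. For small $\epsilon>0$ we may therefore put $m:=L\phi/\phi>0$ on $S$, and obtain $H_S\phi=\phi$. The function $\phi$ equals $1$ on $S\setminus S^\circ$, so it is balanced because $S$ is a fort.

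(b) If a trap had boundary $\{z\}$, it would equal $X\setminus\{z\}$ and have no tree component. So every trap has at least two tree components $C$ and $C'$, and $H_C$ and $H_{C'}$ have a common eigenvalue. For fixed $b$ and disjoint non-empty $C,C'$, the resultant of the two characteristic polynomials is a polynomial in the variables $1/m(x)$. It is not identically zero: both matrices are positive definite, and rescaling $m$ on $C$ rescales $\sigma(H_C)$ alone. There are finitely many pairs $C,C'$, so for almost every $m$ there is no trap.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:amenable} and Corollary~\ref{cor:lifts}}

\begin{proof}[Proof of Proposition~\ref{prop:amenable}]
Write $X\setminus D=\{x,y\}$ and $D':=p^{-1}(D)$. The function $1_x-1_y$ is an eigenfunction of $H$ vanishing on $D$, so $(H,D)$ is not null-controllable. If $X'$ is amenable, neither is $(H',D')$, by the covering theorem \cite[Theorem~3.4]{MSST}.

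Now let $\inf\sigma(H')>0$ and $f\in\ell_2(X'\setminus D')$. Each $w\in D'$ has two neighbours, $x_w$ over $x$ and $y_w$ over $y$. Define $g:=f$ over $x$, $g:=-f$ over $y$, and $g(w):=(g(x_w)+g(y_w))/2$ for $w\in D'$. For every $\lambda\in\R$,
\[
 \norm{(H'-\lambda)f}^2\ge\sum_{w\in D'}\abs{g(x_w)-g(y_w)}^2=2\langle H'g,g\rangle\ge2\inf\sigma(H')\,\norm f^2.
\]
So $\Sigma(H',D')=\emptyset$, and Proposition~\ref{prop:hautus}(b) applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lifts}]
Substituting $f=\euler^{TH}g$ in \eqref{eq:obs} shows that the cost $K$ of a system $(H,D)$ satisfies
\[
 K^{-2}=\min\sigma(W),\qquad W:=\int_0^T\euler^{sH}\1_D\euler^{sH}\,\drm s.
\]
Let $W$, $W_N$ and $\wt W$ be these operators for $X$, the random lift and $\wt X$. The functions which are constant on fibres form a reducing subspace for the lift, so $W_N\cong W\oplus W_N^0$.

We use \cite[Theorems~2 and~3]{BC} in the following standard form. Take finitely many independent uniform $N\times N$ permutation matrices, restricted to the orthogonal complement of the constants. The norm of any fixed polynomial in these matrices and their adjoints, with matrix coefficients, converges in probability to the norm of the same polynomial in free generators of a free group in its regular representation.

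The Laplacian of the lift is such a polynomial, with one permutation for each edge of $X$. Replacing the permutations by free generators turns it into the Laplacian of a disjoint union of copies of $\wt X$. Truncating the exponential series approximates $W_N^0$ and $\wt W$ in norm by polynomials, uniformly in $N$. Hence $\norm{a-W_N^0}\to\norm{a-\wt W}$ in probability for every $a>0$. For $a$ larger than a uniform bound on the norms of these operators, this says $\min\sigma(W_N^0)\to\min\sigma(\wt W)$, which is the first claim. The second follows from Proposition~\ref{prop:hautus} and Corollary~\ref{cor:main}.
\end{proof}

\end{document}
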